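# A Short Proof that Backtracking Ends in Unit Steps for Inexact Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steihaug showed that a damped inexact quasi-Newton method eventually takes unit steps. His theorem assumes that the iterates converge to a minimizer with positive definite Hessian and that the directions tend to zero. It also assumes that the secant errors and the residuals along the directions are negligible, that the decrease parameter is below 1/2, and that each line search starts by enlarging the previous steplength, up to 1. We prove the theorem by comparing the accepted trial of the line search with the last rejected one. The proof needs one Taylor expansion, one use of the mean value theorem, and no lemmas. It does not use the assumption that the directions tend to zero. We also give a short proof of Steihaug's global convergence theorem for functions that are bounded below and have a Lipschitz gradient, without his assumption of bounded steps.

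## 1. Introduction

We wish to find a local minimizer of a smooth function $f:\mathbb R^n\to\mathbb R$ with gradient $g$. A damped method produces iterates

$$x_{k+1}=x_k+\lambda_kp_k,\qquad g(x_k)^Tp_k<0, \tag{1.1}$$

where $\lambda_k$ is found by shortening a trial value $\lambda$ until

$$f(x_k+\lambda p_k)\le f(x_k)+\alpha\lambda\, g(x_k)^Tp_k. \tag{1.2}$$

In an inexact quasi-Newton method, $p_k$ solves $B_kp=-g(x_k)$ only approximately, and the matrix $B_k$ stands in for the Hessian $H(x_k)$. We consider infinite sequences of iterates, use the Euclidean norm, and write

$$g_k=g(x_k),\qquad s_k=\lambda_kp_k,\qquad y_k=g_{k+1}-g_k,\qquad r_k=B_kp_k+g_k.$$

The local theory of undamped methods applies once $\lambda_k=1$. The theorem that Steihaug calls his main result [11, Theorem 4.4] says when this happens. Its essential hypotheses are $\alpha<1/2$, convergence to a minimizer with positive definite Hessian, and

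$$\|y_k-B_ks_k\|=o(\|s_k\|), \tag{1.3}$$

$$r_k^Tp_k=o(\|p_k\|^2). \tag{1.4}$$

The full statement is Theorem 3.1 below.

The earlier arguments known to us all examine the undamped point $x_k+p_k$. The model is Dennis and Moré [5, Theorem 6.4], and the version closest to our setting is Dembo and Steihaug [4, Theorem A.4]. For the BFGS method, Rodomanov [9] and Jin, Jiang and Mokhtari [7, Lemma 6.2] give quantitative criteria in terms of the ratio $-g_k^Tp_k/p_k^TH(x^*)p_k$, where $x^*$ is the minimizer. A recent concise instance is An [1, Theorem 3.2], who first bounds $p_k$ and then expands $f$ at the unit step.

In Steihaug's setting the undamped point is awkward. Condition (1.3) refers to a different point, and the line search need not try $\lambda=1$. His proof that the first trial is eventually accepted therefore has four stages:

1. Transfer (1.3) from $s_k$ to $p_k$, using the additional hypothesis $p_k\to0$.
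2. Deduce that $p_k^T(g_k+H(x_k)p_k)=o(\|p_k\|^2)$.
3. Invoke the theorem of Dembo and Steihaug to obtain (1.2) for $\lambda=1$.
4. Pass from $\lambda=1$ to the possibly shorter trial actually made, which rests on local convexity.

We work only at points that the line search has visited. If any trial is rejected, the last rejected trial shows that the ratio above is asymptotically at most $1/(2-2\alpha)<1$. The accepted trial shows that the same ratio tends to 1. These two estimates replace all four stages.

The ingredients are classical. The comparison of slope with curvature underlies the works just cited. The last rejected trial is the usual tool in *global* convergence proofs for the rule of Armijo [2]; see [8, 14.2.15] and [11, Appendix]. Our contribution is to apply that tool to the local theorem, so that the transfer, the acceptance lemma, the convexity step and the hypothesis $p_k\to0$ are no longer needed.

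Section 2 describes the line search and treats global convergence. Section 3 proves the main theorem, using from Section 2 only the routine and the inequality (2.1). Section 4 derives Q-superlinear convergence.

## 2. The Backtracking Strategy

We use the routine of [11], which is adapted from Dennis and Schnabel [6]. Fix $\tau>0$, $\omega>0$, $0<\alpha<1$, $0<\mu\le\rho<1$ and $\lambda_{-1}>0$.

**Backtracking Routine (iteration $k$):**

> Set $\lambda:=\min\{1,\max\{\tau,\lambda_{k-1}/\omega\}\}$.
>
> WHILE (1.2) fails DO replace $\lambda$ by any number in $[\mu\lambda,\rho\lambda]$.
>
> Set $\lambda_k:=\lambda$.

The loop is finite, because (1.2) holds for all small $\lambda>0$ when $g_k^Tp_k<0$. We say that iteration $k$ *backtracks* if its first trial is rejected. In that case let $t_k$ be the last rejected trial. Then (1.2) fails at $t_k$, and $\mu t_k\le\lambda_k\le\rho t_k$ gives

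$$\lambda_k<t_k\le\min\{1,\lambda_k/\mu\}. \tag{2.1}$$

The next theorem covers Theorems 3.2 and 3.3 of [11]. In part (b), Steihaug also assumes that $\{s_k\}$ is bounded.

**Theorem 2.1:** Let $f$ be bounded below, and let $g$ be Lipschitz continuous on $\mathbb R^n$ with constant $L>0$. Let (1.1) use the Backtracking Routine, and suppose that

$$g_k^Tp_k\le-\sigma_k\|g_k\|^2,\qquad \|p_k\|\le\gamma\|g_k\|\qquad\text{for all }k. \tag{2.2}$$

(a) If $\sigma_k\ge\sigma>0$, then $\inf_k\lambda_k>0$ and $g_k\to0$.

(b) If $\sigma_k\ge\sigma/S_k$, where $\sigma>0$ and $S_k=1+\sum_{i=0}^k\|s_i\|$, then $\liminf_k\|g_k\|=0$.

**Proof:** By (1.2) and (2.2),

$$f(x_k)-f(x_{k+1})\ge\alpha\lambda_k\sigma_k\|g_k\|^2, \tag{2.3}$$

and the left side is summable because $f$ is bounded below.

(a) Suppose iteration $k$ backtracks. Since (1.2) fails at $t_k$, the mean value theorem gives $\theta\in(0,t_k)$ with $g(x_k+\theta p_k)^Tp_k>\alpha g_k^Tp_k$. By (2.1) and (2.2),

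$$(1-\alpha)\sigma\|g_k\|^2<\big(g(x_k+\theta p_k)-g_k\big)^Tp_k\le\frac{L\gamma^2\lambda_k}{\mu}\|g_k\|^2.$$

So, with or without backtracking, $\lambda_k\ge\min\{1,\tau,\mu(1-\alpha)\sigma/(L\gamma^2)\}$. Now (2.3) gives $g_k\to0$.

(b) Suppose that $\|g_k\|\ge\varepsilon>0$ for all large $k$. Since $\|s_k\|\le\gamma\lambda_k\|g_k\|$, the right side of (2.3) is then at least $(\alpha\sigma\varepsilon/\gamma)\|s_k\|/S_k$. Hence $\sum\|s_k\|/S_k$ converges, and there is $j\ge1$ such that for all $l\ge j$,

$$\frac12\ge\sum_{k=j}^{l}\frac{\|s_k\|}{S_k}\ge\frac{S_l-S_{j-1}}{S_l}.$$

Thus $S_l\le2S_{j-1}$, so $\sigma_k$ is bounded away from zero. Part (a) gives $g_k\to0$, a contradiction.

Q.E.D.

Part (a) is the standard argument for Armijo's rule. The tail estimate in (b) is the classical proof of the Abel–Dini theorem on series [10, Chapter 3, Exercise 11]. It takes the place of the lemma of Fletcher cited in [11].

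## 3. Rates of Convergence

We now drop the global conditions on $f$ and on the directions, and assume the following.

**Local Hypothesis:** $f$ is of class $C^2$ near a point $x^*$, $g(x^*)=0$, and $H(x^*)$ is positive definite.

**Theorem 3.1:** Assume the Local Hypothesis. Let (1.1) use the Backtracking Routine with $\alpha<1/2$ and $\omega<1$. Suppose that $x_k\to x^*$ and that (1.3) and (1.4) hold for some real matrices $B_k$. Then $\lambda_k=1$ for all large $k$.

**Proof:** Suppose that infinitely many iterations backtrack, and let $k\to\infty$ through these. By (2.1), $\|t_kp_k\|\le\|s_k\|/\mu\to0$. So the segment from $x_k$ to $x_k+t_kp_k$, which contains $x_{k+1}$, shrinks to $x^*$. Put $q_k=p_k^TH(x^*)p_k>0$. By the Local Hypothesis, $\|p_k\|^2=O(q_k)$, and $p_k^TH(z)p_k=(1+o(1))q_k$ uniformly for $z$ on the segment.

At the rejected trial, the failure of (1.2) and Taylor's theorem give

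$$(1-\alpha)(-g_k^Tp_k)<\frac{f(x_k+t_kp_k)-f(x_k)-t_kg_k^Tp_k}{t_k}=\frac{t_k}{2}(1+o(1))\,q_k. \tag{3.1}$$

At the accepted trial, we use in turn (1.4), then (1.3) divided by $\lambda_k$, and then the mean value theorem for $t\mapsto p_k^Tg(x_k+tp_k)$ on $[0,\lambda_k]$:

$$-g_k^Tp_k=p_k^TB_kp_k+o(q_k)=\frac{p_k^Ty_k}{\lambda_k}+o(q_k)=(1+o(1))\,q_k. \tag{3.2}$$

Insert (3.2) in (3.1) and divide by $q_k$. Since $t_k\le1$, we obtain $1-\alpha\le1/2$ in the limit, contrary to $\alpha<1/2$.

Hence the first trial is accepted for all $k$ beyond some $k_1$, so that $\lambda_k\ge\min\{1,\lambda_{k-1}/\omega\}$. It follows that $1\ge\lambda_{k_1+j}\ge\min\{1,\omega^{-j}\lambda_{k_1}\}$, and the right side equals 1 for large $j$.

Q.E.D.

No lower bound on $\lambda_k$ is needed in (3.2), because (1.3) divided by $\lambda_k$ reads $\|y_k/\lambda_k-B_kp_k\|=o(\|p_k\|)$.

Theorem 3.1 contains [11, Theorem 4.4], which assumes in addition that $p_k\to0$, that $B_k$ is symmetric, and that $\tau<1$. The first of these is now a consequence, since eventually $p_k=s_k$.

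Steihaug fixes $\alpha<1/2$ in his introduction and in the lemma on which his proof relies, although his listing of the routine admits $\alpha=1/2$. The strict inequality is necessary.

**Example 3.2:** Let $f(x)=x^2/2-x^3/6$, $B_k=f''(x_k)$ and $r_k=0$. Let $\alpha,\tau,\omega,\mu,\rho,\lambda_{-1}$ all equal $1/2$. For $0<x\le1/2$, the Newton direction satisfies $x<-p\le3x/2$, and

$$f(x+\lambda p)-f(x)-\tfrac12\lambda f'(x)p=-\tfrac12\lambda(1-\lambda)(1-x)p^2+\tfrac16\lambda^3|p|^3.$$

This is positive at $\lambda=1$ and negative at $\lambda=1/2$. Starting from $x_0=1/2$, we get $\lambda_k=1/2$ and $x_k/4\le x_{k+1}<x_k/2$ for every $k$. Thus $x_k\to0$, $p_k\to0$, and (1.3) and (1.4) hold, but the unit step is never taken.

## 4. Applications

Condition (1.3) holds whenever $x_k\to x^*$ and $B_k\to H(x^*)$, because $y_k=H(x^*)s_k+o(\|s_k\|)$ under the Local Hypothesis. This covers exact Hessians, and finite difference Hessians whose errors tend to zero.

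Condition (1.4) holds when $p_k$ results from at least one conjugate gradient step started at zero, since the residual is then orthogonal to $p_k$ [4]. Given (1.3), it also holds for any inner solver whose relative residuals tend to zero, and in that case the rate is superlinear. The last step of the proof below is the familiar argument of [3, 5].

**Corollary 4.1:** In Theorem 3.1, replace (1.4) by $\|r_k\|\le\nu_k\|g_k\|$ with $\nu_k\to0$, and keep the other hypotheses. Then $\lambda_k=1$ for all large $k$, and $x_k\to x^*$ Q-superlinearly.

**Proof:** Since $g$ is Lipschitz near $x^*$, (1.3) gives $\|B_ks_k\|=O(\|s_k\|)$. Therefore

$$(1-\nu_k)\|g_k\|\le\|B_kp_k\|=O(\|p_k\|).$$

So $\|r_k\|=o(\|p_k\|)$, and (1.4) holds. By Theorem 3.1, $\lambda_k=1$ for large $k$, and then

$$g_{k+1}=r_k+(y_k-B_ks_k)=o(\|s_k\|).$$

Because $H(x^*)$ is nonsingular, $\|x_{k+1}-x^*\|=O(\|g_{k+1}\|)$. Hence

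$$\|x_{k+1}-x^*\|=o\big(\|x_{k+1}-x^*\|+\|x_k-x^*\|\big),$$

which gives $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.

Q.E.D.
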